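\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb C}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mainproc}{\textup{\texttt{CohortCover}}}
\newcommand{\fastproc}{\textup{\texttt{FastCover}}}
\newcommand{\bag}{\mathtt{bag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Covering All Triadic Cohorts Using a Few Neighborhoods Each}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dense regions of a large sparse graph often overlap, so a partition cannot describe them all.
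Basu and Seshadhri model these regions as \emph{$\eps$-triadic cohorts}. Their main theorem gives an
algorithm that outputs dense sets, such that every identifiable cohort lies almost entirely in an
output set of comparable size.

We give a half-page proof of a stronger theorem. Every cohort, identifiable or not, is contained
\emph{entirely} in an output set that is at most $8/\eps^4$ times larger, and all output sets have
density at least $\eps^9/64$. The proof consists of one degree count and one greedy choice of at most
$2/\eps$ vertices. One more page gives a deterministic variant, again with polynomial bounds on size
and density, that for fixed $\eps$ is as fast as enumerating the triangles of the graph.
\end{abstract}

\section{Introduction}

Large networks are sparse, and their small dense parts tend to be the informative ones.
For a simple undirected graph $G=(V,E)$, the \emph{density} of a vertex set $C$ is the number of
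edges inside $C$ divided by $\binom{|C|}{2}$. In \emph{dense subgraph discovery} one often wants
many sets of high density. Since a vertex can belong to several groups, these sets should be allowed
to overlap.

Basu and Seshadhri~\cite{BS26} formalize this task through \emph{triadic cohorts}, which are
triangle-rich expanding subgraphs of diameter at most two. Their main theorem states that all
identifiable cohorts can be approximately covered by dense sets of comparable size, however the
cohorts intersect. Their algorithm cleans the graph, takes a maximal independent set of seeds, and
grows a set around each seed by two different rules. The analysis has to locate a good seed, bound
the growth, and show that the growth does not stop early. The last step treats two kinds of cut
triangles separately, using a reverse Markov inequality and the cores of an auxiliary graph.

We ask: \emph{how much of this machinery does the theorem need?}

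\subsection{Our Contributions}

The theorem needs only two facts about a cohort on $h$ vertices: each member has at least $\eps h$
neighbors inside it, and at most $h/\eps$ neighbors in all.

\begin{asparaitem}
\item {\em A short proof:} Let $U$ be the union of a few neighborhoods, and let $C$ consist of the
vertices with many neighbors in $U$. A degree count shows that $C$ is small. If a member of the
cohort is missing from $C$, then adding its neighborhood puts a further $\eps/2$-fraction of the
cohort into $U$. This can happen at most $2/\eps$ times. The details are in \S\ref{sec:algorithm}.

\item {\em A stronger conclusion:} We cover each cohort completely and do not assume
identifiability. The bounds on size and density are explicit powers of $\eps$.

\item {\em A better running time:} The algorithm in the short proof takes $n^{O(1/\eps)}$ time on
$n$ vertices. A separate theorem of~\cite{BS26} gives a running time subquadratic in the triangle
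count. In \S\ref{sec:fast} we restrict the choice of $U$ and, for fixed $\eps$, reduce the time to
that of triangle enumeration. The constant factor is exponential in $\poly(1/\eps)$. We show that an
exponential factor is unavoidable when the size guarantee is polynomial in $1/\eps$.
\end{asparaitem}

\subsection{Related Work}

Gupta, Roughgarden, and Seshadhri~\cite{GRS14} and Basu et al.~\cite{BPQ+24} use triangles to extract
disjoint dense sets with provable guarantees, and~\cite{BS26} extends this line to overlapping sets.
We know of no other proof of the main theorem of~\cite{BS26}. Alon et al.~\cite{ABJ+25} and Bourneuf
et al.~\cite{BCM+26} study the related problem of covering all cliques by few dense sets. Specifying
a superset of an unknown set by a few of its members is the principle of the container method,
which goes back to Kleitman and Winston~\cite{KW82}.

The closest arguments to ours are those of Balcan, Borgs, Braverman, Chayes, and
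Teng~\cite[\S3]{BBB+13} and of Arora, Ge, Sachdeva, and Schoenebeck~\cite[Theorem 4]{AGSS12}.
Both enumerate small vertex sets whose neighborhoods cover most of a community. They then identify
the community by sampling and thresholding, using an assumed gap between members and non-members.
The scheme of covering and then thresholding is theirs, and a greedy cover appears
in~\cite[Lemma 1]{BBB+13}. Our observation is that this scheme applies to cohorts, and that containment
requires neither the gap nor the sampling. The threshold itself tells us which vertex to pick next.

Our fast variant merges overlapping dense pieces, in the spirit of clique
percolation~\cite{PDFV05}. Like~\cite{BS26}, it uses cores and charges its work to the triangles at
each seed. Our lower bound counts unions of blocks, as does~\cite[Theorem 2]{BBB+13}.

\section{The problem setup}\label{sec:setup}

The input graph $G=(V,E)$ has $n$ vertices, $m$ edges, and $t$ triangles. We write $N(v)$ and $d_v$
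for the neighborhood and degree of $v$ in $G$. The next two definitions are from~\cite{BS26}.

\begin{definition}\label{def:cohort}
For $\eps\in(0,1)$, a connected subgraph $H$ of $G$ is an \emph{$\eps$-triadic cohort} if:
\begin{asparaenum}
\item (Low diameter) Any two vertices of $H$ are within distance $2$ in $H$.
\item (Triangle rich) Each edge $(u,v)$ of $H$ lies in at least $\eps\max(d_u,d_v,|V(H)|)$ triangles of $H$.
\item (Expansion) For each $X\subseteq V(H)$ with $|X|\le|V(H)|/2$, at least $\eps\sum_{v\in X}d_v$
edges of $H$ join $X$ to $V(H)\setminus X$.
\end{asparaenum}
\end{definition}

As is implicit in~\cite{BS26}, a cohort has at least two vertices. (The density of a single vertex
is undefined. To cover such cohorts too, one can output all singletons.)

\begin{definition}\label{def:sole}
A vertex $v$ of a cohort $H$ is a \emph{sole} member if each edge $(u,v)$ of $G$ lies in at most
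$(\eps/2)\max(d_u,d_v)$ triangles whose third vertex is outside $V(H)$. A cohort with a sole member
is \emph{identifiable}.
\end{definition}

Given $\eps$ and $\gamma>0$, the main theorem of Basu and Seshadhri~\cite[Theorem 2.3]{BS26} provides
an algorithm whose output sets have density $\Omega_{\eps,\gamma}(1)$, such that for every
identifiable cohort $H$, some output set of size $O_\eps(|V(H)|)$ contains a $(1-\gamma)$-fraction
of $V(H)$. The subscripts hide polynomial factors. We prove the following.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm \mainproc$(G,\eps)$, running in polynomial time for each fixed
$\eps$, whose output is a family $\CC$ of vertex sets such that:
\begin{asparaenum}
\item Each $C\in\CC$ has density at least $\eps^9/64$.
\item For every $\eps$-triadic cohort $H$, some $C\in\CC$ satisfies $V(H)\subseteq C$ and
$|C|\le 8|V(H)|/\eps^4$.
\end{asparaenum}
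\end{theorem}

This implies their theorem for all $\gamma$ at once, including the polynomial dependence on the
parameters.

\subsection{Preliminaries}

The proof of Theorem~\ref{thm:main} uses a single property of cohorts. It also appears in the proof
of~\cite[Lemma 2.4]{BS26}.

\begin{lemma}\label{lem:degree}
In an $\eps$-triadic cohort $H$ on $h$ vertices, every vertex $v$ has at least $\eps h$ neighbors in
$H$, and $d_v\le h/\eps$.
\end{lemma}

\begin{proof}
Take an edge of $H$ at $v$. The third vertices of its triangles in $H$ are at least
$\eps\max(d_v,h)$ distinct neighbors of $v$ in $H$. There are at most $h$ such neighbors, so
$\eps d_v\le h$.
\end{proof}

\section{The algorithm}\label{sec:algorithm}

A \emph{scale} is a power of two $s$ with $1\le s<2n$. It serves as a guess for the size of a cohort.
Let $V_s=\{v: d_v\le s/\eps\}$ and $N_s(v)=N(v)\cap V_s$. For $U\subseteq V_s$, define
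\[
\bag(U,s)=\{\,y\in V_s:\ y \text{ has at least } \eps s/4 \text{ neighbors in } U\,\}.
\]

\begin{algorithm}[ht]
\caption{\mainproc$(G,\eps)$}
\begin{algorithmic}[1]
\For{each scale $s$ and each $F\subseteq V_s$ with $|F|\le 2/\eps$}
  \State Let $U=\bigcup_{v\in F}N_s(v)$ and $C=\bag(U,s)$.
  \State Output $C$ if $|C|\ge2$ and its density is at least $\eps^9/64$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm tests density directly. So we only have to exhibit, for each cohort, one choice of $s$
and $F$ whose bag is small and contains the cohort. That bag will pass the test on the strength of
the cohort's own edges.

\subsection{The main analysis}\label{sec:analysis}

Fix an $\eps$-triadic cohort $H$. Put $S=V(H)$ and $h=|S|$, and let $s$ be the scale with
$h\le s<2h$. By Lemma~\ref{lem:degree}, $S\subseteq V_s$.

\begin{claim}\label{clm:bag}
Let $U\subseteq V_s$ and $C=\bag(U,s)$. Then
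\begin{inparaenum}[(a)]
\item $|C|\le 4|U|/\eps^2$, and
\item every $y\in S\setminus C$ has more than $\eps h/2$ neighbors in $S\setminus U$.
\end{inparaenum}
\end{claim}

\begin{proof}
(a) Counting adjacent pairs in $C\times U$ gives $|C|\cdot\eps s/4\le\sum_{u\in U}d_u\le|U|\cdot s/\eps$.

(b) The vertex $y$ has at least $\eps h$ neighbors in $S$, and fewer than $\eps s/4<\eps h/2$ in $U$.
\end{proof}

\begin{lemma}\label{lem:contain}
There is a set $F\subseteq S$ with $|F|\le2/\eps$ such that $S\subseteq\bag(U,s)$, where
$U=\bigcup_{v\in F}N_s(v)$.
\end{lemma}

\begin{proof}
Start with $F=\emptyset$. While some $y\in S$ is outside $\bag(U,s)$, add $y$ to $F$ and update $U$.
By Claim~\ref{clm:bag}(b), each step increases $|U\cap S|$ by more than $\eps h/2$. Since
$|U\cap S|\le h$, there are at most $2/\eps$ steps.
\end{proof}

\subsection{Wrapping up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
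The algorithm tries $n^{O(1/\eps)}$ pairs $(s,F)$, each in $O(m+n)$ time, and the first property holds
by construction. For the second, consider the set $F$ of Lemma~\ref{lem:contain}. Its bag $C$ contains
$S$. By Lemma~\ref{lem:degree}, $|U|\le(2/\eps)(h/\eps)$, so Claim~\ref{clm:bag}(a) gives
$|C|\le8h/\eps^4$. By Lemma~\ref{lem:degree} again, $H$ has at least $\eps h^2/2$ edges. Hence $C$ has
density at least $\eps h^2/|C|^2\ge\eps^9/64$, and it is output.
\end{proof}

This completes the proof of the main theorem. The rest of the paper concerns running time.
Let $R\ge t$ be the time needed to enumerate the triangles of $G$, and let $t_v$ be the number of
triangles at $v$. For fixed parameters, the bound in~\cite[Theorem 3.6]{BS26} is
$O((m+n+R)\log n+t\max_v\sqrt{t_v})$. We improve it to $O(m+n+R)$.

\begin{theorem}\label{thm:fast}
There is a deterministic algorithm \fastproc$(G,\eps)$ with both properties of
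Theorem~\ref{thm:main}, where the density bound is $\eps^{23}/2^{18}$ and the size bound is
$2^9|V(H)|/\eps^{11}$. It runs in time $O(m+n+R)+2^{\poly(1/\eps)}\,t$. Apart from the output and the
triangle enumeration, it uses $O(m+n)+\poly(1/\eps)$ storage.
\end{theorem}

The factor $2^{\poly(1/\eps)}$ cannot be made polynomial, even under the weaker covering requirement
of~\cite{BS26}. The following is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $k\ge3$ be an integer and $\eps=\gamma=1/(20k^2)$. There is a graph on $n\le2^{2k+3}$ vertices with
the following property. Suppose that for every identifiable $\eps$-triadic cohort $H$, a family $\CC$
has a set of size at most $K|V(H)|$ containing a $(1-\gamma)$-fraction of $V(H)$. Then
$|\CC|\ge\bigl(2^k/(4Kk^2)\bigr)^k$.
\end{proposition}

For $K=\poly(1/\eps)$ this bound is $2^{\Omega(k^2)}=2^{\Omega(1/\eps)}$, which outgrows every
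polynomial in $n/\eps$. Thus the factors hidden in Theorems 2.3 and 3.6 of~\cite{BS26} cannot all be
polynomial for one algorithm. We keep the factors in the main theorem polynomial, and compare running
times for fixed parameters.

\section{The fast implementation}\label{sec:fast}

We keep the same bags, but assemble $U$ from precomputed sets called \emph{tiles}. Each vertex lies in
a bounded number of tiles, so few sets $U$ need to be tried.

For $r>0$, the \emph{$r$-core} of a graph is what remains after repeatedly deleting vertices of degree
less than $r$. It contains every subgraph of minimum degree at least $r$, and it can be computed in
linear time~\cite{MB83}. Set $\delta=\eps^4/8$. A \emph{seed} at scale $s$ is a vertex $v\in V_s$
with $t_v\ge\eps^2s^2/8$.

\begin{algorithm}[ht]
\caption{\fastproc$(G,\eps)$: run the following at each scale $s$, starting with no edge marked.}
\begin{algorithmic}[1]
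\For{each seed $x$}
  \State Compute the $\delta s$-core of the graph of unmarked edges inside $N_s(x)$.
  \State If it is nonempty, mark its edges and record its vertex set as a tile.
\EndFor
\State Enumerate all chains $U_1,\dots,U_j$ with $j\le\delta^{-2}$, where $U_1=N_s(v)$ for a seed $v$,
and each $U_{i+1}$ is the union of $U_i$ and a tile that has at least $\delta^2s$ vertices in $U_i$.
\State For each chain, output $C=\bag(U_j,s)$ if $|C|\ge2$ and its density is at least $\eps^{23}/2^{18}$.
\end{algorithmic}
\end{algorithm}

Fix $H$, $S$, $h$, and $s$ as in \S\ref{sec:analysis}. Each $v\in S$ has at least $\eps h$ edges in
$H$, and each of them lies in at least $\eps h$ triangles. So $t_v\ge\eps^2h^2/2$, and $v$ is a seed.

\begin{claim}\label{clm:tiles}
Each vertex lies in at most $1/(\eps\delta)$ tiles. At most $\eps^3h^2/4$ edges of $H$ remain unmarked.
\end{claim}

\begin{proof}
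Each tile containing $v$ marks at least $\delta s$ new edges at $v$, and $d_v\le s/\eps$. This gives
the first statement.

Once $x\in S$ has been processed, the unmarked edges inside $N_s(x)$ contain no nonempty subgraph of
minimum degree at least $\delta s$. So the vertices of $N(x)\cap S$ can be deleted one by one, each
having fewer than $\delta s$ unmarked edges to those that are left. Hence $N(x)\cap S$ spans at most
$\delta sh$ unmarked edges. Every edge of $H$ lies inside $N(x)\cap S$ for at least $\eps h$ of the
$h$ vertices $x\in S$. So at most $\delta sh/\eps\le\eps^3h^2/4$ edges of $H$ are unmarked.
\end{proof}

\begin{lemma}\label{lem:cross}
If $S$ is partitioned into sets $A$ and $B$, each of size at least $\eps h/2$, then some tile has at
least $\delta^2s$ vertices in each of $A$ and $B$.
\end{lemma}

\begin{proof}
Expansion, applied to the smaller side, gives at least $\eps(\eps h/2)(\eps h)=\eps^3h^2/2$ edges of
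$H$ between $A$ and $B$. By Claim~\ref{clm:tiles}, at least $\eps^3h^2/4$ of them are marked, and so
lie inside tiles. Let $\mu$ be the maximum of $\min(|T\cap A|,|T\cap B|)$ over tiles $T$. Then
\[
\frac{\eps^3h^2}{4}\le\sum_T|T\cap A|\,|T\cap B|\le\mu\sum_T|T\cap S|\le\frac{\mu h}{\eps\delta}.
\]
Therefore $\mu\ge\eps^4\delta h/4=2\delta^2h\ge\delta^2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take any $v\in S$ and let $U_1=N_s(v)$, so that $|U_1\cap S|\ge\eps h\ge\delta^2s$. While
$|S\setminus U_j|>\eps h/2$, extend the chain by the tile that Lemma~\ref{lem:cross} gives for
$A=S\cap U_j$ and $B=S\setminus U_j$. Throughout, $j\delta^2s\le|U_j\cap S|\le s$. So the process stops
with $j\le\delta^{-2}$, and the algorithm enumerates this chain.

At the end $|S\setminus U_j|\le\eps h/2$, so $C=\bag(U_j,s)$ contains $S$ by Claim~\ref{clm:bag}(b).
The set $U_1$ and all tiles have size at most $s/\eps$, so $|U_j|\le2h/(\eps\delta^2)$.
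By Claim~\ref{clm:bag}(a), $|C|\le8h/(\eps^3\delta^2)=2^9h/\eps^{11}$. The density of $C$ is at least
$\eps h^2/|C|^2\ge\eps^{23}/2^{18}$, so $C$ is output. Time and storage are counted in
Appendix~\ref{app:runtime}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Runtime Analysis}\label{app:runtime}

We bound the time and storage of \fastproc.

\begin{proof}
One triangle enumeration computes all $t_v$. A vertex $v$ can be a seed only at scales with
$s^2\le8t_v/\eps^2$. Scales are powers of two and $\sum_vt_v=3t$, so the sum of $s^2$ over all such
pairs $(v,s)$ is at most $32t/\eps^2$. We list the seeds by trying these pairs. It remains to show that
each seed at scale $s$ costs $2^{\poly(1/\eps)}s^2$ time.

Computing its tile reads $O(s/\eps)$ adjacency lists of length at most $s/\eps$. With each vertex we
store the list of its tiles, which has length at most $1/(\eps\delta)$. (The proof of this part of
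Claim~\ref{clm:tiles} applies at every scale.) Any set $U_j$ in a chain has at most
$s/(\eps\delta^2)$ vertices. So the number of tiles with at least $\delta^2s$ vertices in $U_j$ is at most
\[
\frac{|U_j|}{\eps\delta\cdot\delta^2s}\le\frac{1}{\eps^2\delta^5},
\]
and these tiles are found from the stored lists. The chains from one seed therefore form a tree with
branching $\poly(1/\eps)$ and depth at most $\delta^{-2}$, which has $2^{\poly(1/\eps)}$ nodes.
At each node, $U_j$ and its bag consist of at most $\poly(1/\eps)\,s$ vertices of degree at most
$s/\eps$. So the bag and its density take $\poly(1/\eps)\,s^2$ time. Marks, lists, and counters are
cleared by retracing the entries that were touched.

The cores at one scale are edge-disjoint and have no isolated vertices, so the tiles have total size at
most $2m$. We enumerate chains depth first. The current chain is stored by labeling each vertex with
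the step at which it entered, and the lists of untried tiles take $\poly(1/\eps)$ space.
\end{proof}

\subsection{The dependence on \texorpdfstring{$\eps$}{epsilon}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take the complete binary tree with $2^k$ leaves and $M=2^{k+1}-1$ nodes. Create a block $Q_a$ of $M$
vertices for each node $a$, and one vertex $z_{ab}=z_{ba}$ for each pair of distinct nodes. Let $G$ be
the union of cliques on the sets $L_a=Q_a\cup\{z_{ab}:b\ne a\}$, for all nodes $a$, and on the sets
$Q_a\cup Q_b$, for all tree edges $ab$. Then $n\le2M^2\le2^{2k+3}$, and all degrees are at most $5M$.

Choose a $k$-tuple of leaves, with repetition allowed, and let $P$ be the union of their paths to the
root. It has at most $3+k(k-1)\le k^2$ nodes. Let $H$ be the union of the cliques belonging to the
nodes and edges of $P$, so that $h=|V(H)|\le2k^2M$. We check that $H$ is an identifiable cohort.

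\begin{asparaitem}
\item {\em Low diameter:} The cliques $L_a$ with $a\in P$ cover $V(H)$ and pairwise intersect.

\item {\em Triangle rich:} Each edge of $H$ lies in a clique of $H$ on at least $2M-1$ vertices, and so
in at least $M\ge\eps\max(5M,h)$ triangles of $H$.

\item {\em Expansion:} Let $X\subseteq V(H)$ with $|X|\le h/2\le k^2M$. It suffices to find
$5\eps M|X|=M|X|/(4k^2)$ cut edges. Assign each $a\in P$ to a side of the cut that holds at least half of
$Q_a$. If two adjacent nodes get different sides, at least $M^2/4$ edges between their blocks are cut,
which is enough. Otherwise all nodes get the same side. The opposite side has at least $|X|$ vertices,
and each of them has at least $M/2$ neighbors across the cut.

\item {\em Identifiability:} If $a$ is a chosen leaf, then a vertex of $Q_a$ has all its neighbors in
$V(H)$, so it is a sole member.
\end{asparaitem}

Suppose $C\in\CC$ covers $H$ as in the statement. It misses at most $\gamma h\le M/10$ vertices of $H$,
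so it contains at least half of $Q_a$ for each chosen leaf $a$. Since $|C|\le2Kk^2M$, at most $4Kk^2$
blocks have at least half their vertices in $C$. So one set $C$ serves at most $(4Kk^2)^k$ of the
$(2^k)^k$ tuples, and the bound follows.
\end{proof}

\end{document}
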